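# Sauer's lemma under finite-state constraints: an uncomputable constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $L$ be a regular language of binary words, and let $\mathbb S_L(n,d)$ be the largest cardinality of a class of VC-dimension at most $d$ that consists of words of length $n$ in $L$. Sauer's lemma evaluates this quantity when $L$ contains all words. We show that, for fixed $L$ and $d$, it is always within a constant factor of the smaller of Sauer's bound and the number of available words. The constant, however, cannot be determined in general. For every $d\ge3$ there is a regular language for which $\mathbb S_L(n,d)/\binom nd$ converges to an uncomputable real number, and another for which it converges along no arithmetic progression. For $d=2$, no algorithm approximates the limit from an automaton for $L$.

*Keywords:* Sauer's lemma; Binary functions; Regular languages; Computable numbers; Finite quotients of groups

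## 1. Introduction

Let $[n]=\{1,\dots,n\}$. We identify a function $h:[n]\to\{0,1\}$ with the word $h(1)\cdots h(n)$. A class $\mathcal H$ of such functions *shatters* $S\subseteq[n]$ if each of the $2^{|S|}$ binary patterns on $S$ is the restriction of a member of $\mathcal H$. The largest size of a shattered set is the Vapnik–Chervonenkis dimension $\mathrm{VC}(\mathcal H)$. The basic bound on the size of a class is due to [15,16,19].

**Lemma 1** (*Sauer's lemma*). *The largest cardinality of a class on $[n]$ of VC-dimension at most $d$ is*
$$\mathbb S(n,d)=\sum_{i=0}^d\binom ni .$$

Ratsaby [12] asked what becomes of this bound when the functions must also obey conditions on their runs of equal values. He obtained exact answers for several such conditions, measuring a class by the VC-dimension of its difference class, whose members record whether consecutive values agree.

Upper and lower bounds on run lengths can be checked by a finite automaton, and this suggests a general form of his question. By a *finite-state constraint* we mean a regular language $L\subseteq\{0,1\}^*$. Denote by $L_n$ its set of words of length $n$, and let
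$$\mathbb S_L(n,d)=\max\{|\mathcal H|:\mathcal H\subseteq L_n,\ \mathrm{VC}(\mathcal H)\le d\}. \tag{1}$$
Theorem 1 of [12] amounts to an evaluation of (1) for a constraint that bounds the runs of 1's. Constraints of other kinds have also been studied, such as a fixed number of 1's [7] and a minimum distance between the words [9].

The question of this paper is whether every finite-state constraint has a Sauer's lemma of its own. Each of the two conditions in (1) is well understood separately. One is governed by Lemma 1, and for the other $|L_n|$ satisfies a linear recurrence. One might therefore expect an asymptotic formula for (1) that can be read from the automaton.

We show that the order of magnitude is always the expected one, but that the leading constant can be uncomputable. Here a real number is *computable* if some algorithm approximates it to any requested accuracy.

This is a stronger obstruction than the one that occurs in Turán theory. Comparing Turán densities of hypergraphs is undecidable, yet the Turán density of every finite family is a computable number (see [11, Section 1.1]). Uncomputable growth constants do occur for local constraints on two-dimensional arrays [8]. Here they arise for one-dimensional words, at a fixed VC-dimension.

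The proof has two parts. First, we show that a bound on the VC-dimension can force the words of a large class to describe a single algebraic structure. This turns (1) into the problem of choosing operations on a finite set so that given equations have as many solutions as possible. Problems of that form are the subject of Riis's term coding, where certain threshold questions are undecidable [13,14].

Second, we give equations whose asymptotic optimum can be evaluated exactly. Up to a rational affine map, it is the probability that a random element of a finitely presented group survives in a finite quotient. This part uses self-correction in the manner of Blum, Luby and Rubinfeld [2], and the idea of Kun and Thom [10] of forming a group from approximate automorphisms (see also [1]).

Section 2 states the results and Section 3 contains the proofs.

## 2. Main results

The first result realizes a group-theoretic probability as a constant in Sauer's lemma. Let $\Gamma$ be a finitely presented group. We list its generators together with their formal inverses as $s_1,\dots,s_{k-1}$. All relators are written as words in these letters, and we include the relators that pair each letter with its inverse. A word *survives* if its image under some homomorphism from $\Gamma$ to a finite group is not the identity.

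Draw $j_1,j_2,\dots$ independently and uniformly from $\{0,\dots,k-1\}$ until the first $0$ appears. Let $\mathbf w=s_{j_1}\cdots s_{j_t}$ be the word formed by the draws before it. Define
$$\alpha(\Gamma)=\Pr(\mathbf w\text{ survives})=\sum_{w\text{ survives}}k^{-|w|-1}. \tag{2}$$

**Theorem 1.** *Let $d\ge3$. For every finitely presented group $\Gamma$, with generators as above, there are a finite-state constraint $L$ and positive rationals $a,b$ such that*
$$\lim_{n\to\infty}\frac{\mathbb S_L(n,d)}{\mathbb S(n,d)}=a+b\,\alpha(\Gamma). \tag{3}$$
*In particular, there is a finite-state constraint for which this limit exists and is not a computable real number.*

Such a limit is transcendental. Each term in (3) can be found by exhaustive search, so the convergence has no computable rate. The proof is in Sections 3.1 and 3.2.

Our second main result shows that only the constant causes difficulty.

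**Theorem 2.** *For every finite-state constraint $L$ and every $d\ge1$ there is $\kappa=\kappa(L,d)>0$ such that, for all $n\ge1$,*
$$\kappa\min\{|L_n|,\mathbb S(n,d)\}\le\mathbb S_L(n,d)\le\min\{|L_n|,\mathbb S(n,d)\}.$$

The proof is in Section 3.3. The next two results are further applications of the lemmas behind Theorem 1. A regular language may treat different residue classes of $n$ differently, so it is natural to look for a limit along arithmetic progressions. Even this can fail.

**Proposition 1.** *For every $d\ge3$ there is a finite-state constraint $L$ such that $\mathbb S_L(n,d)/\mathbb S(n,d)$ converges along no infinite arithmetic progression.*

The proof is in Section 3.4. For $d=2$ we obtain a weaker form of Theorem 1, using the undecidability theorem of [3,4].

**Proposition 2.** *There is no algorithm that, given a rational $\eta>0$ and an automaton for a constraint $L$ for which $\lim_n\mathbb S_L(n,2)/\mathbb S(n,2)$ exists, outputs this limit to within $\eta$.*

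The proof is in Section 3.5.

**Remark 1.** The examples fit into the setting of [12] in two ways. First, passing from a word to its difference word is a length-preserving bijection that preserves regularity in both directions. Hence all four statements also hold with the VC-dimension of the difference class in place of $\mathrm{VC}$.

Second, for any $N\ge1$ the constraint in Theorem 1 may be chosen so that every run has length $N$ or $N+1$. Substitute $0^N1^{N+1}$ for $0$ and $0^{N+1}1^N$ for $1$. To reach every residue of the length modulo $2N+1$, append between $0$ and $2N$ further runs of length $N$. For each length this only adds constant coordinates and complements the original ones, so it divides the limit by $(2N+1)^d$.

**Remark 2.** The constraints that we construct are not closed under taking factors. We do not know whether Theorem 1 holds for a constraint given by a finite list of forbidden words, or whether a single constraint can have an uncomputable limit when $d\le2$.

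## 3. Technical work

We begin with two lemmas. The first converts equations into a constraint, and the second extracts a finite group from a nearly associative operation.

### 3.1. Lemmas for Theorem 1

Fix $d\ge2$ and $k\ge1$. For a positive multiple $m$ of $k$ let $U_m=\{0,\dots,m-1\}$, and define
$$\beta_j(x)=k\lfloor x/k\rfloor+j,\qquad 0\le j<k .$$
Take a finite nonempty set of function symbols, each of arity between $1$ and $d-1$. A *term* is built from the variables $x_1,\dots,x_d$ and the expressions $\beta_j(x_i)$ by applying symbols. A *test* is a Boolean combination of equations between terms and of congruences $x_i\equiv a\pmod b$. A *system* is a finite list of tests such that

- (S1) no symbol occurs twice in one test;
- (S2) no two distinct symbols occur together in more than one test.

An *interpretation* $I$ on $U_m$ assigns to each symbol an operation on $U_m$ of the same arity. Its *value* is
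$$\operatorname{val}(I)=\sum_\tau\Pr(\mathbf x\text{ passes }\tau),$$
where $\tau$ runs over the tests and $\mathbf x$ is uniform on $U_m^d$.

The *record* of $\tau$ at $\mathbf x$ is the list consisting of $x_1,\dots,x_d$ and, for each symbol occurring in $\tau$, the values of its arguments and of its output. We call $I$ *thin* if, for every test $\tau$ and every choice of $d+1$ entries of its record, one of the chosen entries is a function of the other $d$ as $\mathbf x$ ranges over the tuples that pass $\tau$.

**Lemma 2.** *From a system one can compute a finite-state constraint $L$ and positive integers $\ell,q,Q$ with the following properties. Let $n\ge k\ell$ and $m=k\lfloor n/(k\ell)\rfloor$.*

(a) *With the maximum taken over all interpretations on $U_m$,*
$$\mathbb S_L(n,d)\le Q\,\mathbb S(qm,d)+m^d\max_I\operatorname{val}(I).$$

(b) *For every thin interpretation $I$ on $U_{m'}$ with $m'\le m$,*
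$$\mathbb S_L(n,d)\ge Q\,(\mathbb S(qm,d)-1)+(m')^d\operatorname{val}(I).$$

**Proof.** We cut a word into $m$ blocks of $\ell$ letters, indexed by $U_m$, followed by fewer than $k\ell$ letters which are required to be $0$. A *track* consists of the $m$ positions that occupy a given place in their blocks. The tracks are allotted as follows.

- Each test has $d$ *variable tracks*.
- Each symbol $f$ of arity $r$ has $r$ *input tracks*, one *output track* and $d-r\ge1$ *flag tracks*. These are the $d+1$ *tracks of $f$*.

Let $q$ be the total number of variable, input and output tracks. A *guard* consists of a symbol $f$ and an assignment of one bit to each track of $f$. We exclude the two assignments in which all input tracks get $1$ and all flag tracks get $0$. Let $Q$ be the number of guards. Each guard receives $q$ further *private tracks*, and $\ell$ is the total number of tracks.

The language $L$ has two kinds of words.

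- A *guard word* belongs to a guard with symbol $f$. Each track of $f$ is constant and equal to its assigned bit. The private tracks of this guard are arbitrary but not all zero. All other tracks are zero.
- A *test word* of type $\tau$ displays the record of $\tau$ at a tuple that passes $\tau$ under some interpretation. An entry with value $u$ is displayed by a single $1$, in block $u$, on the corresponding variable, input or output track. All other tracks are zero.

By (S1), the output of each symbol in a test can be chosen freely. Thus a placement of the 1's is a test word exactly when the input tracks show the values of the argument terms and the test holds, with all terms read from the variable and output tracks. This is a Boolean combination of conditions of three forms: two 1's lie in the same block; two 1's lie in blocks $u,u'$ with $\lfloor u/k\rfloor=\lfloor u'/k\rfloor$; a 1 lies in a block with a given residue. A finite automaton can check these conditions, and it can also recognize guard words. Hence $L$ is regular.

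*Proof of* (a). Let $\mathcal H\subseteq L_n$ have VC-dimension at most $d$. The words of any one guard are determined by their restrictions to a fixed set of $qm$ positions. The same is true of all the test words taken together. By Lemma 1, each of these $Q+1$ kinds contributes at most $\mathbb S(qm,d)$ members to $\mathcal H$. If some guard contributes none, (a) follows.

So assume that every guard is represented. Suppose that two test words of $\mathcal H$, of any types, display the same arguments for a symbol $f$ but different outputs. Take the positions of these arguments, the position of the first output, and one position on each flag track of $f$. On these $d+1$ positions the guards of $f$ supply all patterns except the two excluded ones. The two test words supply exactly those two, which is a contradiction.

Hence a single interpretation $I$ agrees with all the test words of $\mathcal H$. Each of them displays the record, under $I$, of a passing tuple. There are therefore at most $m^d\operatorname{val}(I)$ of them, and (a) follows.

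*Proof of* (b). Let $\mathcal H$ consist of the guard words with at most $d$ ones on their private tracks, and the test words that display the records of all passing tuples under $I$. This class has the stated cardinality. Since all its test words come from $I$, it has the following property.

$(*)$ If two test words have 1's at the same positions on all the input tracks of $f$, then they agree on the output track of $f$.

Suppose that $\mathcal H$ shatters a set $S$ of $d+1$ positions. Say that a word *realizes* $A\subseteq S$ if its set of 1's within $S$ is $A$. There are four cases.

*Case 1: $S$ contains a private position $z$.* The words with a $1$ at $z$ belong to one guard and shatter $S\setminus\{z\}$. They all agree outside the private tracks of that guard, so $S$ lies in those tracks. But no word has $d+1$ ones there.

*Case 2: $S$ contains no private position, but contains a position $z$ on a flag track of $f$.* The words with a $1$ at $z$ are guard words of $f$, and they shatter $S\setminus\{z\}$. They are constant on each track of $f$ and zero on the other non-private tracks. So $S$ has exactly one position on each track of $f$. The two excluded patterns are supplied by no guard word, and by $(*)$ test words cannot supply both.

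In the remaining cases $S$ lies in the variable, input and output tracks.

*Case 3: $S$ lies in the tracks of one symbol $f$.* There are at most $d$ input and output tracks of $f$, so two positions $z,z'\in S$ share a track. A word that separates $z$ from $z'$ is a test word, and so it has at most one $1$ on each track. Since $S\setminus\{z'\}$ is realized, it consists of one position on each input track and one position $v$ on the output track. If $z\ne v$, the words realizing $S\setminus\{z'\}$ and $S\setminus\{z',v\}$ contradict $(*)$. If $z=v$, the words realizing $S\setminus\{z'\}$ and $S\setminus\{z\}$ do so.

*Case 4: $S$ does not lie in the tracks of one symbol.* A nonempty subset of $S$ that is realized by a guard word lies in the tracks of one symbol. So $S$ is realized by a test word, of some type $\tau$, and its positions correspond to $d+1$ different entries of the record of $\tau$.

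Suppose first that $d$ of these positions lie in the tracks of a symbol $f$. Then they comprise one position on each input track and one position $v$ on the output track. Both $S$ and $S\setminus\{v\}$ contain a position inside the tracks of $f$ and a position outside them. Both are therefore realized by test words, contrary to $(*)$.

Otherwise, each set $S\setminus\{z\}$ meets a variable track of $\tau$, or meets the tracks of two symbols of $\tau$. By (S2) it is realized by a test word of type $\tau$. Comparing these words with the one that realizes $S$, we see that none of the $d+1$ entries is a function of the others. This contradicts thinness. $\square$

We will use Lemma 2 in the following way. Suppose that $\operatorname{val}(I)\le v$ for all interpretations $I$. Suppose also that for every $\eta>0$ there is a multiple $m_0$ of $k$ such that every $U_m$ with $m_0\mid m$ carries a thin interpretation of value at least $v-\eta$. Taking $m'=m_0\lfloor m/m_0\rfloor$ in (b), we obtain
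$$\lim_{n\to\infty}\frac{\mathbb S_L(n,d)}{\mathbb S(n,d)}=\frac{Qq^d+d!\,v}{\ell^d}. \tag{4}$$

For the next lemma, permutations act on the right, so that $x^{gh}=(x^g)^h$. Denote by $\operatorname{dist}(g,h)$ the fraction of points at which $g$ and $h$ differ. This metric is invariant under multiplication on either side. Probabilities and expectations refer to independent uniform points.

**Lemma 3.** *Let $0\le\epsilon\le10^{-3}$. Let $\circ$ be a binary operation on a finite nonempty set such that every map $R_y:x\mapsto x\circ y$ is a permutation and*
$$\Pr\big((x\circ y)\circ z\ne x\circ(y\circ z)\big)\le\epsilon .$$
*For a permutation $g$ let $e(g)=\Pr\big((x\circ y)^g\ne x\circ y^g\big)$, and let $\mathcal A=\{g:e(g)\le8\epsilon\}$. There are a finite group $G$ and a surjection $g\mapsto\bar g$ from $\mathcal A$ to $G$, taking the identity to the identity, with the following properties.*

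(a) *For $g,h\in\mathcal A$, the distance $\operatorname{dist}(g,h)$ is at most $32\epsilon$ if $\bar g=\bar h$, and at least $1-32\epsilon$ otherwise.*

(b) *For $g_1,\dots,g_t\in\mathcal A$ there is $g\in\mathcal A$ with $\bar g=\bar g_1\cdots\bar g_t$ and $\operatorname{dist}(g,g_1\cdots g_t)\le64\epsilon t$.*

**Proof.** We have $e(g)=\mathbb E_y\operatorname{dist}(R_yg,R_{y^g})$. The triangle inequality and invariance give
$$e(gh)\le e(g)+e(h),\qquad e(g^{-1})=e(g).$$
The hypothesis says that $\mathbb E_z\,e(R_z)\le\epsilon$.

Suppose that $g$ moves a fraction $\theta$ of the points. For each $y$ the point $x\circ y$ is uniform. So with probability $\theta(1-\theta)$ the permutation $g$ fixes $y$ and moves $x\circ y$, and in that event $(x\circ y)^g\ne x\circ y^g$. Thus $\min\{\theta,1-\theta\}\le2e(g)$.

Applied to $gh^{-1}$, this shows that two members of $\mathcal A$ are at distance at most $32\epsilon$ or at least $1-32\epsilon$. Hence being at distance at most $1/2$ is an equivalence relation on $\mathcal A$. Let $G$ be the set of its classes. Then (a) holds.

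Next let $g$ be any permutation. By Markov's inequality, each of the conditions
$$e(R_z)\le4\epsilon,\qquad e(R_{z^g})\le4\epsilon,\qquad \operatorname{dist}(R_zg,R_{z^g})\le4e(g)$$
fails for at most a quarter of the points $z$. Choose $z$ satisfying all three and put $g^*=R_z^{-1}R_{z^g}$. Then
$$g^*\in\mathcal A,\qquad\operatorname{dist}(g,g^*)\le4e(g). \tag{5}$$

For $g,h\in\mathcal A$ define $\bar g\bar h$ to be the class of $(gh)^*$. By (5), this permutation is within $64\epsilon$ of $gh$. A change of representatives therefore moves it by at most $192\epsilon<1/2$, so the product is well defined. The two bracketings of a product of three classes have representatives within $128\epsilon$ of the same permutation. Since $256\epsilon<1/2$, the product is associative. The set $\mathcal A$ contains the identity and is closed under inversion, so $G$ is a group. Part (b) follows by induction on $t$. $\square$

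### 3.2. Proof of Theorem 1

Let $d\ge3$ and write $x,y,z$ for $x_1,x_2,x_3$. We use binary symbols $\circ$, $/$, $\phi$ and unary symbols $\pi,\pi^-,s_j,s_j^-$, where $1\le j<k$. Consider the equations
$$(x\circ y)/y=x,\qquad s_j^-(s_j(x))=x,\qquad\pi^-(\pi(x))=x, \tag{6}$$
$$(x\circ y)\circ z=x\circ(y\circ z), \tag{7}$$
$$s_j(x\circ y)=x\circ s_j(y), \tag{8}$$
$$s_{j_t}(\cdots s_{j_1}(x)\cdots)=x\quad\text{for each relator }s_{j_1}\cdots s_{j_t}, \tag{9}$$
$$\phi(\beta_0(y),x)=x,\qquad\phi(\beta_j(y),x)=\phi(\pi(y),s_j(x)). \tag{10}$$
Equations (6)–(9) will provide a finite quotient of $\Gamma$. Equations (10) will make $\phi(y,\cdot)$, for random $y$, act like the random word $\mathbf w$.

To satisfy (S1) and (S2), replace each occurrence of a symbol $f$ in (6)–(10) by a new symbol $f'$, called a *copy* of $f$. For each copy add the *copy test* $f'(x)=f(x)$ or $f'(x,y)=f(x,y)$. We call the resulting equations and the copy tests *ordinary tests*, and let $T$ be their number. Finally add the *bonus test*
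$$\phi(y,x)\ne x\quad\text{and}\quad z\equiv-1\pmod W, \tag{11}$$
where the integer $W$ is chosen below. This is a system in the sense of Section 3.1.

For an interpretation $I$, let $\delta$ be the sum of the failure probabilities of the ordinary tests. Then
$$\operatorname{val}(I)\le T-\delta+\frac1W\Pr(\phi(y,x)\ne x). \tag{12}$$

**Lemma 4.** *There is a constant $C$, depending only on the presentation of $\Gamma$, such that every interpretation satisfies*
$$\Pr(\phi(y,x)\ne x)\le\alpha(\Gamma)+C\delta .$$

**Proof.** We first remove the copies. Let $\circ'$ be the copy of $\circ$ in (6). For each $y$, the map $x\mapsto x\circ'y$ is injective on the set of $x$ that pass this test. Extend it from that set to a permutation, and take the resulting operation as the new $\circ$. In the same way, replace $s_j$ and $\pi$ by permutations obtained from their copies in (6). Leave $\phi$ unchanged. By the copy tests, every copy of $\circ$, $s_j$, $\pi$ or $\phi$ differs from the new original on at most a fraction $3\delta$ of its arguments.

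Now evaluate (7)–(10) with the new originals at a uniform tuple. The arguments of each occurrence of a symbol are uniformly distributed, except that $(\beta_j(y),x)$ is uniform on a set of density $1/k$. Thus the corresponding copy disagrees at these arguments with probability at most $3k\delta$. If no copy disagrees, evaluation with the copies gives the same result. Consequently each of (7)–(10), with the new originals, fails with probability at most
$$\epsilon=C_1\delta,$$
where $C_1$ depends only on the presentation.

Let $\rho\ge1$ bound the lengths of the relators. If $\epsilon>1/(1000\rho)$, the lemma holds for any $C\ge1000\rho C_1$. Otherwise Lemma 3 applies, and $s_j\in\mathcal A$ by (8).

For a word $w$, let $s_w$ be the corresponding product of permutations and let $\bar w$ be the product of their classes in $G$. Suppose that $w$ is a relator. By (9) and Lemma 3(b), the class $\bar w$ has a representative within $64\epsilon\rho+\epsilon<1/2$ of the identity, so $\bar w=1$. Therefore $s_j\mapsto\bar s_j$ defines a homomorphism from $\Gamma$ to the finite group $G$. It follows that $\bar w=1$ for every word that does not survive, and Lemma 3 gives
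$$\operatorname{dist}(s_w,\mathrm{id})\le64\epsilon|w|+32\epsilon\qquad\text{if }w\text{ does not survive}. \tag{13}$$

It remains to unfold (10). Start from a uniform pair $(Y_0,X_0)$. Given $(Y_i,X_i)$, let $j_{i+1}$ be the residue of $Y_i$ modulo $k$. Choose $Y_i'$ uniformly among the $k$ points with $\beta_{j_{i+1}}(Y_i')=Y_i$. Stop if $j_{i+1}=0$, and otherwise put
$$Y_{i+1}=\pi(Y_i'),\qquad X_{i+1}=s_{j_{i+1}}(X_i).$$
By induction, conditionally on $j_1,\dots,j_{i+1}$ the pair $(Y_i',X_i)$ is uniform, and hence so is $(Y_{i+1},X_{i+1})$. Thus the residues are independent and uniform. The word $\mathbf w$ that they form has the distribution used in (2), and it is independent of $X_0$.

At each step, including the last, the relevant equation of (10) fails at $(Y_i',X_i)$ with conditional probability at most $\epsilon$. The expected number of steps is $k$. Outside an event of probability at most $k\epsilon$ we therefore have $\phi(Y_0,X_0)=X_0^{s_{\mathbf w}}$. Since $\mathbb E|\mathbf w|=k-1$, inequality (13) yields
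$$\Pr(\phi(Y_0,X_0)\ne X_0)\le\alpha(\Gamma)+64\epsilon(k-1)+32\epsilon+k\epsilon\le\alpha(\Gamma)+65kC_1\delta.\qquad\square$$

Fix an integer $W\ge C$. By (12) and Lemma 4, every interpretation satisfies
$$\operatorname{val}(I)\le T+\alpha(\Gamma)/W. \tag{14}$$
The next lemma shows that thin interpretations approach this bound.

**Lemma 5.** *For every $\eta>0$ there is a multiple $m_0$ of $k$ such that every $U_m$ with $m_0\mid m$ carries a thin interpretation of value at least $T+\alpha(\Gamma)/W-\eta$.*

**Proof.** Let $D\ge2$. By taking a direct product, choose a homomorphism $w\mapsto\tilde w$ from $\Gamma$ to a finite group $G_0$ under which all surviving words of length less than $D$ are nontrivial. Put $m_0=|G_0|k^DW$. For a multiple $m$ of $m_0$, identify $U_m$ in any way with the group $G_0\times\mathbb Z_{m/|G_0|}$, and set
$$x\circ y=xy,\qquad x/y=xy^{-1},\qquad s_j(x)=x\tilde s_j .$$

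Let $a_1,\dots,a_D$ be the lowest $D$ digits of the integer $y$ in base $k$, with $a_1$ the least significant. The permutation $\pi$ replaces them by $a_2,\dots,a_D,a_1$ and keeps the higher digits. Let $w(y)=s_{a_1}\cdots s_{a_t}$, where $t\le D$ is maximal such that $a_1,\dots,a_t$ are all nonzero. Set
$$\phi(y,x)=x\,\tilde w(y).$$
Interpret $s_j^-$ and $\pi^-$ as the inverse permutations, and each copy as its original.

All ordinary tests are always passed, except for the equations of the second kind in (10). These are passed whenever one of $a_2,\dots,a_D$ is zero, because then $w(\beta_j(y))=s_j\,w(\pi(y))$. So each of them fails with probability at most $(1-1/k)^{D-1}$. The bonus test is passed with probability at least $(\alpha(\Gamma)-(1-1/k)^D)/W$. For large $D$ the value is as required.

We now check thinness. Apart from $x_4,\dots,x_d$, each entry of the record of (7) has the form $g_i^{-1}g_j$ with $i<j$, where
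$$(g_0,g_1,g_2,g_3)=(1,\,x,\,xy,\,xyz).$$
Regard such an entry as an edge of the complete graph on four vertices. Any $d+1$ entries include four edges. These contain a repeated edge or a cycle, and in either case one entry is determined by the others.

In every other test the terms involve only $x$ and $y$. Any $d+1$ entries include three that are not among $x_3,\dots,x_d$, so it suffices to consider three such entries. Call two quantities *equivalent* if each determines the other.

If the test involves neither $\phi$ nor a copy of it, each such entry is equivalent to $x$, $y$ or $xy$. In a copy test for $/$, read $xy^{-1}$ for $xy$. Any two of these three quantities determine the third, which gives the claim.

If the test involves $\phi$ or a copy of it, the entries are of three sorts:

- those equivalent to $y$ or, in (10), equal to $\beta_j(y)$;
- those equivalent to $x$;
- the outputs of $\phi$ and its copies, which coincide on passing tuples.

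Of two entries of the same sort, one determines the other. If there is one entry of each sort, the first two determine the third. Hence the interpretation is thin. $\square$

By (14), Lemma 5 and (4), the limit (3) holds with
$$a=\frac{Qq^d+d!\,T}{\ell^d},\qquad b=\frac{d!}{W\ell^d}.$$

For the last assertion of the theorem we use a result of Slobodskoi [17], in the form given by Bridson and Wilton [5, Theorem 2.1]: *there is a finitely presented group $\Gamma$ whose set of surviving words is recursively enumerable but not recursive.*

Suppose that $\alpha(\Gamma)$ were computable for this group. We argue as for Chaitin's halting probability [6]. Given a word $w$, enumerate the surviving words while computing ever better approximations of $\alpha(\Gamma)$. Stop once the total weight in (2) of the listed words is certified to exceed $\alpha(\Gamma)-k^{-|w|-1}$. This eventually happens. At that time the unlisted surviving words weigh less in total than $w$ does, so $w$ survives if and only if it has been listed. This decides survival, which is a contradiction.

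Thus $\alpha(\Gamma)$ is not computable, and neither is $a+b\,\alpha(\Gamma)$. $\square$

### 3.3. Proof of Theorem 2

The upper bound follows from Lemma 1. For the lower bound it suffices to consider large $n$ with $L_n\ne\emptyset$. Implied constants depend only on $L$ and $d$. Take a deterministic automaton for $L$ with $r$ states, and put $p=r!$. There are two cases.

*Case 1: some word of $L_n$ visits a state $\sigma$ that has two different closed walks of equal length.* By taking powers, fix for each such state two different labels $w_0,w_1$ of closed walks whose common length is divisible by $p$.

A path of length at least $rp$ has two prefixes that end at the same state and whose lengths are congruent modulo $p$. By deleting the parts between such prefixes, we find a word $u$ leading from the initial state to $\sigma$ and a word $v$ leading from $\sigma$ to acceptance, with
$$|u|,|v|<rp,\qquad|u|+|v|\equiv n\pmod p .$$
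The state $\sigma$ lies on a simple cycle, so it has closed walks of every length divisible by $p$. Hence, for some $t=\Omega(n)$ and a fixed word $v'$, the set $L_n$ contains all the words
$$u\,w_{i_1}\cdots w_{i_t}\,v'v,\qquad i_1,\dots,i_t\in\{0,1\}.$$

Keep those with $i_1+\dots+i_t\le d$. There are $\mathbb S(t,d)=\Omega(n^d)$ of them. A shattered set $S$ has at most one position in each of the $t$ factors, and none elsewhere. The pattern opposite to that of the word with all indices zero requires $|S|$ factors $w_1$. So $|S|\le d$.

*Case 2: there is no such word.* Then every strongly connected component visited by a word of $L_n$ is a simple cycle or a single state without a loop. Indeed, suppose that a state has two outgoing edges within its component. Then each state of that component has two closed walks that differ at the same step. Concatenating them in the two possible orders gives different closed walks of equal length.

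As in the usual description of sparse regular languages [18], we separate off closed walks of length $p$ in each cycle that a path visits. This shows that every word of $L_n$ belongs to a family
$$\{u_0v_1^{t_1}u_1\cdots v_\nu^{t_\nu}u_\nu:t_1,\dots,t_\nu\ge0\}\subseteq L,\qquad|v_i|=p,$$
taken from a finite list that does not depend on $n$. The $v_i$ belong to different components. So different tuples of exponents give different paths, and hence different words.

Among the families that contain a word of length $n$, choose one with $\nu$ maximal. For large $n$ we have $\nu\ge1$, and $|L_n|=O(n^{\nu-1})$. The words of length $n$ in this family are those with $t_1+\dots+t_\nu=t$, where $t=n/p-O(1)$.

Put $j=\min\{d,\nu-1\}$. It suffices to find a class of size $\Omega(n^j)$, so we may assume that $j\ge1$. Choose a constant $M\ge1$ with $Mp\ge|u_i|$ for all $i$, and let $B=\lfloor t/(Mj)\rfloor$. Define
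$$F_i(b)=v_i^{Mb}\,u_i\,v_{i+1}^{M(B-b)},\qquad1\le i\le j,\quad0\le b\le B .$$
The $(B+1)^j=\Omega(n^j)$ words
$$u_0F_1(b_1)\cdots F_j(b_j)\,u_{j+1}\cdots u_{\nu-1}\,v_\nu^{\,t-jMB}u_\nu$$
are distinct members of $L_n$.

The length of $F_i(b)$ does not depend on $b$. Fix a position in it and let $b$ increase. The letter is constant while the position lies to the right of $u_i$. The position lies inside $u_i$ for at most one value of $b$, and afterwards the letter is constant again. Up to complement, the set of $b$ giving the letter $1$ is therefore an initial interval, possibly empty, or a single point.

Any two such sets are nested or disjoint, so no two positions in the same factor $F_i$ are shattered. The class thus has VC-dimension at most $j\le d$. $\square$

### 3.4. Proof of Proposition 1

Take $k=1$ and the equations
$$(x\circ y)\circ y=x,\qquad(x\circ y)\circ z=x\circ(y\circ z),\qquad x\circ y=y\circ x. \tag{15}$$
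Introduce copies and copy tests as in Section 3.2, and let $T$ be the number of tests. When $m=2^t$, the group $\mathbb Z_2^t$ gives an interpretation of value $T$. It is thin by the argument of Lemma 5.

We claim that there is $\delta_0>0$, independent of $t$, such that
$$\operatorname{val}(I)\le T-\delta_0\quad\text{for all }I\text{ on }U_m\text{ with }1.4\cdot2^t\le m\le1.6\cdot2^t. \tag{16}$$
Write $\operatorname{val}(I)=T-\delta$. Remove the copies as in Lemma 4, using the inner copy in the first equation. We obtain an operation for which all $R_y$ are permutations and each equation of (15) fails with probability at most $\epsilon=O(\delta)$. It suffices to show that $\epsilon\le10^{-4}$ is impossible. Assume this inequality, and let $G$ be the group of Lemma 3.

Let $Z$ be the set of points $z$ such that
$$R_z\in\mathcal A,\qquad\operatorname{dist}(R_z^2,\mathrm{id})\le\tfrac14,\qquad\Pr_x(x\circ z\ne z\circ x)\le\tfrac14 .$$
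Markov's inequality gives $|Z|\ge(7/8-8\epsilon)m\ge0.87m$. By Lemma 3, $\bar R_z^{\,2}=1$ for $z\in Z$. For distinct $z,z'\in Z$ we have $z\circ x\ne z'\circ x$ for all $x$, and so $\operatorname{dist}(R_z,R_{z'})\ge1/2$. Hence $G$ has at least $0.87m$ elements whose square is $1$.

To bound $|G|$ from above, choose one representative $g$ from each class. Call a pair $(g,z)$ *good* if $\operatorname{dist}(R_zg,R_{z^g})\le1/4$. Each $g$ lies in at least $(1-32\epsilon)m$ good pairs. If $(g,z)$ and $(h,z)$ are good and $z^g=z^h$, then $\operatorname{dist}(g,h)\le1/2$, and so $g=h$. There are thus at most $m^2$ good pairs, which gives $|G|\le1.01m$.

It follows that the set $E=\{g\in G:g^2=1\}$ contains more than three quarters of $G$. For $g\in E$, more than half of the elements $h$ satisfy $h,gh\in E$, and all these commute with $g$. So $E$ is central. It is therefore a subgroup, and hence all of $G$. Thus $|G|$ is a power of $2$ between $0.87m$ and $1.01m$. No such power exists in the range considered, which proves (16).

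Let $L$ be the constraint given by Lemma 2. For all large $t$, any fixed infinite arithmetic progression contains a length $n$ with $2^t\le m\le2^t+O(1)$, and another with $m$ in the range of (16). Along lengths of the first kind, $\mathbb S_L(n,d)/\mathbb S(n,d)$ tends to $(Qq^d+d!\,T)/\ell^d$. Along those of the second kind, its upper limit is smaller by at least $d!\,\delta_0/\ell^d$. $\square$

### 3.5. Proof of Proposition 2

We use the following theorem of Bowen, Chapman, Lubotzky and Vidick [3] and Bowen, Chapman and Vidick [4]. A *subgroup test* consists of a finitely generated free group and a rational probability distribution on finitely many conditions $D_1,\dots,D_p$. Each condition is a Boolean combination of statements $x^w=x$, with $w$ in the free group. The *sofic value* $\sigma$ is the supremum, over actions of the free group on finite sets, of the probability that a random condition holds at a uniform point $x$. *No algorithm approximates $\sigma$ to a given accuracy from the description of the test.*

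By repeating conditions, we may assume that the distribution is uniform. Take $d=2$ and $k=1$. For each generator introduce unary symbols $s,s^-$ and the equation $s^-(s(x))=x$. Write each $D_i$ in these symbols, and form the bonus test
$$D_i(x)\quad\text{and}\quad y\equiv-1\pmod W .$$
Replace every occurrence of a symbol, in the bonus tests as well, by a copy, and add the copy tests. Let $T$ be the number of tests other than the bonus tests, and let $\delta$ be the sum of their failure probabilities.

As in Lemma 4, we obtain a permutation for each generator $s$. Every copy of $s$ agrees with it, and every copy of $s^-$ agrees with its inverse, outside a fraction $3\delta$ of the points. Let $C$ be three times the number of occurrences of symbols in the bonus tests. Comparing each $D_i$ with its evaluation in the action defined by these permutations gives
$$\operatorname{val}(I)\le T-\delta+\frac{p\sigma+C\delta}{W}.$$
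With $W=C+1$, this is at most $T+p\sigma/W$.

Conversely, take an action on $m_1$ points whose value is close to $\sigma$. Disjoint copies of it give an interpretation of value close to $T+p\sigma/W$ on every $U_m$ with $m_1W\mid m$. This interpretation is thin, because every entry of a record other than $y$ is equivalent to $x$.

By (4), the limit of $\mathbb S_L(n,2)/\mathbb S(n,2)$ exists and equals
$$\frac{Qq^2+2T}{\ell^2}+\frac{2p}{W\ell^2}\,\sigma .$$
The automaton and both rational coefficients are computable from the subgroup test. An algorithm that approximated this limit would therefore approximate $\sigma$. $\square$

## References

[1] O. Becker, M. Chapman, Stability of approximate group actions: uniform and probabilistic, *Journal of the European Mathematical Society* 25 (2023) 3599–3632.

[2] M. Blum, M. Luby, R. Rubinfeld, Self-testing/correcting with applications to numerical problems, *Journal of Computer and System Sciences* 47 (1993) 549–595.

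[3] L. Bowen, M. Chapman, A. Lubotzky, T. Vidick, The Aldous–Lyons conjecture I: Subgroup tests, arXiv:2408.00110.

[4] L. Bowen, M. Chapman, T. Vidick, The Aldous–Lyons conjecture II: Undecidability, arXiv:2501.00173.

[5] M.R. Bridson, H. Wilton, The triviality problem for profinite completions, *Inventiones Mathematicae* 202 (2015) 839–874.

[6] G.J. Chaitin, A theory of program size formally identical to information theory, *Journal of the ACM* 22 (1975) 329–340.

[7] P. Frankl, J. Pach, On disjointly representable sets, *Combinatorica* 4 (1984) 39–45.

[8] M. Hochman, T. Meyerovitch, A characterization of the entropies of multidimensional shifts of finite type, *Annals of Mathematics* 171 (2010) 2011–2038.

[9] S. Hu, N. Weinberger, O. Shayevitz, On the VC-dimension of binary codes, *SIAM Journal on Discrete Mathematics* 32 (2018) 2161–2171.

[10] G. Kun, A. Thom, Inapproximability of actions and Kazhdan's property (T), arXiv:1901.03963.

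[11] H. Li, X. Liu, Turing universality, computability, and incompleteness in hypergraph Turán theory, arXiv:2609.04295.

[12] J. Ratsaby, Constrained versions of Sauer's lemma, *Discrete Applied Mathematics* 156 (2008) 2753–2767.

[13] S. Riis, One unit separates polynomial time from undecidability in term coding, arXiv:2504.16265.

[14] S. Riis, Term coding: An entropic framework for extremal combinatorics and the guessing-number sandwich theorem, arXiv:2601.16614.

[15] N. Sauer, On the density of families of sets, *Journal of Combinatorial Theory, Series A* 13 (1972) 145–147.

[16] S. Shelah, A combinatorial problem; stability and order for models and theories in infinitary languages, *Pacific Journal of Mathematics* 41 (1972) 247–261.

[17] A.M. Slobodskoi, Unsolvability of the universal theory of finite groups, *Algebra and Logic* 20 (1981) 139–156.

[18] A. Szilard, S. Yu, K. Zhang, J. Shallit, Characterizing regular languages with polynomial densities, in: *Mathematical Foundations of Computer Science 1992*, Lecture Notes in Computer Science 629, Springer, 1992, pp. 494–503.

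[19] V.N. Vapnik, A.Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory of Probability and its Applications* 16 (1971) 264–280.
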